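# A central limit theorem for graphic matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the number of edges of a random forest of a finite graph satisfies a central limit theorem, and a local one, exactly when its variance tends to infinity. The graph is arbitrary, and the forest is sampled with probability proportional to a product of arbitrary positive edge weights. As a consequence, the size of a random independent set of a graphic matroid is close in total variation to a binomial variable whenever its variance is large. For the uniform measure this covers all connected graphs with $n\to\infty$ vertices and $o(n^2)$ edges. The convergence is uniform over graphs and weights, but we do not obtain a rate.

## 1. Introduction

This paper concerns the size $N$ of a random independent set of a matroid. By the solution of Mason's conjecture [2, 7], the law of $N$ is log-concave with respect to a binomial law. Jaramillo and Melbourne [14] asked whether relative log-concavity can lead to limit theorems valid for a whole class of distributions, without knowledge of the underlying dependence. For matroids they bounded the distance from $N$ to binomial and Poisson laws in terms of the numbers of independent sets. They evaluated the binomial bound for uniform and partition matroids, where it is small when almost every set is independent.

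No central limit theorem can hold for all matroids. For the uniform matroid of rank $n$ on $2n$ elements, $N$ is a binomial variable conditioned not to exceed its mean. Its variance diverges and its limit is half-normal. We show that this cannot happen for graphic matroids, whose independent sets are the forests of a graph: *for every sequence of graphs and positive edge weights, divergence of the variance implies asymptotic normality.*

The model for such a statement is the normal law for matchings of Godsil [10] and Kahn [15], which rests on the reality of the zeros of the matching polynomial. Weaker information on zeros also gives central limit theorems [18]. The forest polynomial is not real-rooted even for a triangle, where it equals $1+3z+3z^2$, and our argument does not involve zeros.

Weighted random forests are also known as the arboreal gas. The interaction is not local, and the model has a percolation transition on complete graphs [19] and on $\mathbb Z^d$ for $d\ge3$, where correlations decay slowly at large weights [3]. Our theorem applies on both sides of these transitions and at the transitions themselves. To our knowledge it is new even for the uniform measure on graphs of bounded degree. The negative correlation conjecture for forests [11, 15] has seen much recent activity (see [17, 21]). We do not use negative correlation. By itself it would not suffice, since the uniform matroid above has that property.

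The proof draws on several known ideas.

- Lemma 3.1 is a discrete Bochner identity of the type studied in [6]. Leake and Li [17] have applied the Bochner method to covariances in random forests.
- We represent the variance in the manner of Helffer and Sjöstrand [13], and approximate $N$ by a martingale in the spirit of Kipnis and Varadhan [16].
- Lemma 3.2 is a finite counterpart of the one-endedness theorem of Halberstam and Hutchcroft [12], with a counting argument of Burton–Keane type [8].
- Estimate (3.11) is modelled on the cluster fluctuation bound of Aizenman, Kesten and Newman [1], and Step III is a localization scheme in the sense of Chen and Eldan [9].

The main new ingredients are a random cutoff that removes the nonlocal moves at negligible cost, and a bound on the smallest influence of an edge.

Section 2 states the main result, Theorem 2.1, and derives from it a binomial approximation and an explicit criterion for equally weighted forests. Section 3 contains the proof of Theorem 2.1.

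## 2. The Gaussian regime

A *weighted graph* is a finite graph $G=(V,E)$, without loops but possibly with parallel edges, together with weights $w_e>0$. Its random forest $F$ is the acyclic subset of $E$ with law
$$\mathbb P[F=A]\propto\prod_{e\in A}w_e .$$
Write $N=|F|$, $\mu=\mathbb E N$, $\sigma^2=\operatorname{Var}N$ and $m=|E|$, and assume $m\geq1$. Let $\varphi$ be the standard normal density.

**Theorem 2.1.** *There is a function $\omega$, with $\omega(s)\to0$ as $s\to\infty$, such that every weighted graph satisfies*
$$\sup_{k\in\mathbb Z}\Big|\sigma\,\mathbb P[N=k]-\varphi\Big(\frac{k-\mu}{\sigma}\Big)\Big|\le\omega(\sigma).$$
*Along any sequence of weighted graphs, $(N-\mu)/\sigma$ converges in law to a standard normal variable if and only if $\sigma\to\infty$.*

The first consequence is a binomial approximation. Unlike in [14], the number of trials is fitted to the variance rather than set equal to $m$.

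**Corollary 2.2 (Binomial approximation to graphic matroids).** *Let $B$ be binomial with $n=\lceil\mu^2/(\mu-\sigma^2)\rceil$ trials and success probability $\mu/n$. Then $d_{TV}(N,B)\to0$ along every sequence of weighted graphs with $\sigma\to\infty$.*

*Proof.* We show in (3.4) that $0<\sigma^2<\mu$, so $B$ is well defined. Its mean is $\mu$, and its variance $\mu-\mu^2/n$ lies in $[\sigma^2,\sigma^2+1]$. Theorem 2.1 applies to $N$. It also applies to $B$, which is the size of the random forest of an equally weighted tree. Hence, for each fixed $T$,
$$\sum_{|k-\mu|\le T\sigma}\big|\mathbb P[N=k]-\mathbb P[B=k]\big|\to0 .$$
Chebyshev's inequality controls the remaining $k$. ∎

### 2.1. Applications to equally weighted forests

Let $r$ be the rank of $G$, that is, the largest size of a forest. For connected $G$, the quantity $r-\mu$ is the expected number of trees minus one. The next result parallels Kahn's criterion for matchings [15]. The uniform measure is the case $\beta=1$.

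**Corollary 2.3.** *If all weights equal $\beta$, then*
$$\sigma^2\ge\frac{\beta}{1+\beta}(r-\mu)\ge\frac{\beta}{4(1+\beta)^2}\,\frac{r^2}{m}.\tag{2.1}$$
*For fixed $\beta$ and any sequence of graphs, $N$ is asymptotically normal if and only if $r-\mu\to\infty$. This holds whenever $r^2/m\to\infty$.*

*Proof.* We use the notation of Lemma 3.1 and the facts (c) recalled at the start of Section 3. Let $Y$ be the transfer current matrix of $G/F$, an orthogonal projection of rank $r-N$, and put $z_e(F)=Y_{ee}/\beta$. Then $\langle1,z\rangle=r-\mu$ and $\|z\|^2\le(r-\mu)/\beta$.

For $e,f$ in the same bundle, $\beta^2z_ez_f=Y_{ef}^2$. For $e,f$ in different bundles,
$$\beta^2D_fz_e\,D_ez_f=\frac{Y_{ef}^4}{Y_{ee}Y_{ff}}\le Y_{ef}^2 .$$
Thus $\mathcal B(z)+\mathcal S(z)\le\mathbb E\operatorname{tr}Y^2=r-\mu$, and (3.5) gives the first inequality.

The derivative of $\mu$ with respect to $\log\beta$ is $\sigma^2$. The first inequality therefore says that $(1+\beta)(r-\mu)$ is nonincreasing in $\beta$. Its limit at infinity is $I(r-1)/I(r)$, where $I(k)$ counts the forests with $k$ edges. Richman, Shokrieh and Wu [23, Theorem A] proved that $I(r-1)/I(r)\ge r^2/(4m)$ for connected graphs. Gluing components at a vertex does not change the matroid, so this holds for all graphs, and (2.1) follows.

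Sufficiency of $r-\mu\to\infty$ now follows from Theorem 2.1. Conversely, since $N\le r$, asymptotic normality forces $(r-\mu)/\sigma\to\infty$ as well as $\sigma\to\infty$. ∎

**Remark 2.4.** The corollary applies to growing boxes and tori of $\mathbb Z^d$, for every $d$ and every $\beta>0$. The condition $r^2/m\to\infty$ cannot be replaced by a positive lower bound: for uniform forests of complete graphs, $r-N$ converges to a Poisson law of mean $1/2$ [22].

**Remark 2.5.** Step I below uses compactness and gives no explicit $\omega$. We leave open the optimal rate, and whether the theorem extends to regular matroids.

## 3. Proof of Theorem 2.1

The letters $C,c$ denote positive absolute constants. We use the following published facts.

**(a)** For all positive weights, the sequence $\mathbb P[N=k]$ is log-concave without internal zeros [2, 7]. Its tails are then log-concave too, so Chebyshev's inequality improves to exponential decay at scale $1+\sigma$. In particular $\|N-\mu\|_4\le C(1+\sigma)$.

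**(b)** For log-concave laws on $\mathbb Z$ without internal zeros and with diverging variance, the central limit theorem implies the uniform local limit theorem [4, Lemma 2].

**(c)** The weighted random spanning tree of a connected graph is determinantal. Its kernel is the transfer current matrix $Y$, the orthogonal projection whose null space consists of the vectors $(\theta_e/\sqrt{w_e})$ with $\theta$ a circulation. Contracting $f$ replaces $Y_{ee}$ by $Y_{ee}-Y_{ef}^2/Y_{ff}$. We also use Kirchhoff's formula for effective resistance and Rayleigh's monotonicity principle. See [5] or [20, Chapters 2 and 4].

Let $\kappa=\mathbb E(N-\mu)^3$. Exponential tilting preserves the class of random forests, so it will be enough to prove that $\kappa=o(\sigma^3)$ uniformly. Step I proves $\kappa=o(m^{3/2})$. Steps II and III reduce an arbitrary graph to one with $O(\sigma^2)$ edges. Step IV concludes.

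We pass to conditional laws as follows. For a $\sigma$-field $\mathcal G$, let $Z=\mathbb E[N|\mathcal G]-\mu$, and let $\kappa_{\mathcal G}$ be the conditional third central moment. Then $\mathbb E\kappa_{\mathcal G}=\mathbb E(N-\mu-Z)^3$ and $\|Z\|_4\le\|N-\mu\|_4$. Factoring the difference of cubes and using (a) gives
$$|\kappa-\mathbb E\kappa_{\mathcal G}|\le C(1+\sigma)^2\|Z\|_2.\tag{3.1}$$

### Preliminaries

The *trees* of $F$ are the components of $(V,F)$. Let $\partial F$ be the set of edges joining two different trees. These two trees are the *sides* of the edge, and the edges with the same two sides form a *bundle*. The sides of $e\in F$ are its sides in $F-e$.

The volume $\operatorname{vol}U$ of a vertex set is the sum of its degrees in $G$, ignoring weights. Let $\mathfrak s_e$ be the smaller of the volumes of the sides of $e$. Both sides of a bundle $P$ have volume at least $|P|$.

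For every function $\psi$,
$$\mathbb E\sum_{e\in F}\psi(F-e,e)=\mathbb E\sum_{e\in\partial F}w_e\,\psi(F,e).\tag{3.2}$$
In particular, $p_e:=\mathbb P[e\in F]=w_e\,\mathbb P[e\in\partial F]$.

A *field* $z$ assigns a number $z_e(F)$ to each forest $F$ and each $e\in\partial F$. Define
$$\langle z,z'\rangle=\mathbb E\sum_{e\in\partial F}w_ez_ez'_e,\qquad z(P)=\sum_{e\in P}w_ez_e,$$
$$D_eg(F)=g(F+e)-g(F),\qquad \delta z(F)=\sum_{e\in F}z_e(F-e)-\sum_{e\in\partial F}w_ez_e(F).$$
By (3.2), $\mathbb E[g\,\delta z]=\langle Dg,z\rangle$ and $\|1\|^2=\mu$. Finally, put
$$\mathcal B(z)=\mathbb E\sum_Pz(P)^2,\qquad \mathcal S(z)=\mathbb E\sum_{(e,f)}w_ew_f\,D_fz_e\,D_ez_f .$$
The first sum runs over the bundles of $F$. The second runs over ordered pairs of edges of $\partial F$ in different bundles.

**Lemma 3.1.** *Every field satisfies $\mathbb E(\delta z)^2=\|z\|^2+\mathcal B(z)+\mathcal S(z)$.*

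*Proof.* If $e$ lies in the bundle $P$, then $\partial(F+e)=\partial F\setminus P$. Therefore
$$D_e\delta z(F)=z_e(F)+z(P)+\sum_{f\in F}D_ez_f(F-f)-\sum_{f\in\partial F\setminus P}w_fD_ez_f(F).$$
Insert this in $\mathbb E(\delta z)^2=\langle z,D\delta z\rangle$. The first two terms give $\|z\|^2+\mathcal B(z)$. By (3.2) applied to $f$, the third gives $\mathbb E\sum_{(e,f)}w_ew_fz_e(F+f)D_ez_f(F)$. Together with the fourth, this is $\mathcal S(z)$. ∎

The operator $\delta D$ is self-adjoint, and its kernel consists of the constants. So there is a gradient field $v=Du$ with $\delta v=N-\mu$. Since $D_fv_e=D_ev_f$, every summand of $\mathcal S(v)$ is nonnegative. We have
$$\sigma^2=\langle1,v\rangle=\|v\|^2+\mathcal B(v)+\mathcal S(v),\qquad \operatorname{Cov}(g,N)=\langle Dg,v\rangle.\tag{3.3}$$
Here $\mathcal B(v)>0$, because $\mathbb E\sum_Pv(P)=\sigma^2>0$. Let $c_e=\operatorname{Cov}(\mathbf 1_{e\in F},N)=\mathbb E[w_ev_e\mathbf 1_{e\in\partial F}]$. The Cauchy–Schwarz inequality gives
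$$\sigma^2<\mu\le m,\qquad \sum_ec_e^2/p_e\le\|v\|^2\le\sigma^2,\tag{3.4}$$
and, for every field $z$,
$$\langle1,z\rangle^2\le\sigma^2\,\mathbb E(\delta z)^2.\tag{3.5}$$

**Lemma 3.2.** *For $W\ge1$ and $s\ge2$,*
$$\mathbb E\#\{e\in F:\ w_e\le W,\ \mathfrak s_e>s\}\le CWm/\sqrt{\log s}.$$

*Proof.* We may assume $s\ge16$. Within each tree of $F$, the edges with $\mathfrak s_e>s$ form a subtree, possibly empty. The leaves of these subtrees cut off disjoint sets of volume larger than $s$, so there are at most $2m/s$ leaves in all. The subtrees therefore split into at most $4m/s$ paths whose interior vertices have degree two in the subtree.

On one such path, let $e_1,\dots,e_k$ be the edges of weight at most $W$, in order. The paths with $k\le\sqrt s$ contain at most $4m/\sqrt s$ such edges in total. Let $H$ be the number contained in the other paths.

Consider a path with $k>\sqrt s$. Let $U_{ij}$ be the tree of $F-e_i-e_j$ lying between $e_i$ and $e_j$, and let $\nu=\operatorname{vol}U_{1k}$. For each $l$ we have $\sum_i\operatorname{vol}U_{i,i+l}\le l\nu$. By Cauchy–Schwarz,
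$$\sum_{i<j}\frac1{\operatorname{vol}U_{ij}}\ge\sum_{l\le k/2}\frac{(k-l)^2}{l\nu}\ge c\,\frac{k^2\log s}{\nu}.$$
The sets $U_{1k}$ of different paths are disjoint. Hence the sum $\Sigma$ of the left side over these paths is at least $cH^2\log s/m$.

On the other hand, two applications of (3.2) give
$$\mathbb E\Sigma\le\mathbb E\sum_T\frac{(W\operatorname{vol}T)^2}{\operatorname{vol}T}=2W^2m,$$
where $T$ runs over the trees of $F$ of positive volume. Thus $\mathbb EH\le CWm/\sqrt{\log s}$. ∎

### Step I. The third moment at the scale of the edge set

**Proposition 3.3.** *Uniformly over weighted graphs with at most $m$ edges, $\kappa=o(m^{3/2})$ as $m\to\infty$.*

*Proof.* We first approximate $N-\mu$ by $\delta z$, where $z$ is supported on edges with a side of bounded volume. We then run a dynamics that updates only such edges.

**Parameters.** Take any sequence of graphs as in the statement. It suffices to prove the claim along a subsequence. We may therefore assume that, for every integer $t$, the limits
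$$\mathfrak a(t)=\lim\frac1m\#\{e:w_e\le t\},\qquad \mathfrak b(t)=\lim\frac1m\,\mathbb E\sum_{T:\operatorname{vol}T\le t}\operatorname{vol}T$$
exist. Both functions are bounded and nondecreasing. Fix $\varepsilon\in(0,1)$ and choose positive integers in the following order:

1. $W_0$ with $\mathfrak a(\infty)-\mathfrak a(W_0)<\varepsilon$;
2. $\ell$ with $\mathfrak b(\infty)-\mathfrak b(\ell)<\varepsilon$ and $W_0/\sqrt{\log\ell}\le\varepsilon$;
3. $W\ge W_0$ with $\mathfrak a(\infty)-\mathfrak a(W)<\varepsilon/\ell$;
4. $L\ge\ell/\varepsilon$, and then $J\ge WL/\varepsilon$;
5. $R\ge\ell$ with $4^JW^2Re^{-R/L}\le\varepsilon$;
6. $s$ with $4^JWR/\sqrt{\log s}\le\varepsilon$.

These integers are fixed along the sequence, and $s$ exceeds all the others. Far enough along the sequence,
$$\#\{e:W_0<w_e\le s\}\le\varepsilon m,\quad \#\{e:W<w_e\le s\}\le\frac{\varepsilon m}{\ell},\quad \mathbb E\!\!\sum_{T:\ \ell<\operatorname{vol}T\le s^2}\!\!\operatorname{vol}T\le\varepsilon m.\tag{3.6}$$

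For $M>0$, let $\bar v=\max(-M,\min(v,M))$ and $\hat v=v-\bar v$. We have $\sum_{j\geq1}2^j(|x|-2^j)_+\le2x^2$ and $\|v\|^2\le m$. So we can choose $M\in\{2,4,\dots,2^J\}$ with
$$M\langle1,|\hat v|\rangle\le2m/J.\tag{3.7}$$

**The cutoff.** Sample two independent vertex sets $A'$ and $B$, independent of $F$. Each vertex $x$ belongs independently to $A'$ with probability $1-e^{-\deg(x)/L}$, and to $B$ with probability $1-e^{-\deg(x)/s}$. Let $A''$ be the set of endpoints of the edges with $W<w_e\le s$, and put $A=A'\cup A''\cup B$.

Call a tree *small* if it misses $A$ and has volume at most $R$. Call it *anchored* if it meets $B$. No tree is both. An edge $e\in\partial F$ is *active* if $w_e\le W$, one side is small, and the other side is small or anchored. Set $z_e=\bar v_e$ for active edges and $z_e=0$ otherwise.

For fixed $A'$ and $B$, Lemma 3.1, (3.3) and $\|z\|\le\|v\|$ give
$$\mathbb E(N-\mu-\delta z)^2\le2\langle1,v-z\rangle+\big(\mathcal B(z)-\mathcal B(v)\big)+\big(\mathcal S(z)-\mathcal S(v)\big).\tag{3.8}$$
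We bound the three terms from above, on average over $A'$ and $B$. Call a bundle *heavy* if it contains an edge of weight larger than $s$. Since $\mathbb P[e\in\partial F]\le1/w_e$, the expected number of heavy bundles is at most $m/s$. Every bundle satisfies $|z(P)|\le MWR$.

**The first term.** Heavy bundles contribute at most $\sqrt{\mathcal B(v)m/s}+MWRm/s\le C\varepsilon m$ to $\langle1,v-z\rangle$. The other bundles contribute at most $\langle1,|\hat v|\rangle+\|v\|\sqrt{\mathcal M}$. Here, by (3.2), $\mathcal M$ is the expected number of $e\in F$ that have $w_e\le s$ and are inactive in $F-e$.

To estimate $\mathcal M$, discard the edges with $w_e>W_0$, those with $\mathfrak s_e>\ell$, and those in a tree of volume in $(\ell,s^2]$. By (3.6) and Lemma 3.2, this removes at most $C\varepsilon m$ edges on average. For a remaining edge $e$, let $U_e$ be its whole tree if that tree has volume at most $\ell$, and its smaller side otherwise. Then $e$ is active in $F-e$ unless $U_e$ meets $A$ or, in the second case, its larger side misses $B$.

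The set $U_e$ meets $A'\cup B$ with probability at most $\ell/L+\ell/s\le2\varepsilon$. In the second case, the larger side misses $B$ with probability at most $e^{-s/2}$.

A given vertex lies in at most $\ell$ of the sets $U_e$. Indeed, in the first case its tree has at most $\ell$ edges. In the second case the sets containing it are strictly nested, because two of them cannot cover the tree. Since $|A''|\le2\varepsilon m/\ell$, we obtain $\mathcal M\le C\varepsilon m$ on average. The first term of (3.8) is thus at most $C\sqrt\varepsilon\,m$ on average.

**The second term.** Heavy bundles contribute at most $(MWR)^2m/s\le\varepsilon m$. Let $P$ be a bundle that is not heavy and contains an active edge. One of its sides misses $A''$, so all its weights are at most $W$ and all its edges are active. Hence $z(P)=\bar v(P)$ and
$$z(P)^2-v(P)^2\le2|\bar v(P)|\,|\hat v(P)|\le2MW|P|\sum_{e\in P}w_e|\hat v_e|.$$
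Given $F$, some side of $P$ misses $A'$ with probability at most $2e^{-|P|/L}$. Since $|P|e^{-|P|/L}\le L$, (3.7) bounds the average contribution of these bundles by $8WLm/J\le8\varepsilon m$.

**The third term.** The summand of $\mathcal S(z)$ indexed by $(e,f)$ vanishes if $e$ is inactive in both $F$ and $F+f$, or if $f$ is inactive in both $F$ and $F+e$. If all four of these instances are active, it is at most the corresponding summand of $\mathcal S(v)$, since truncation is $1$-Lipschitz. Call the remaining pairs *exceptional*. Each has $w_e,w_f\le W$ and contributes at most $4M^2w_ew_f$.

The edges of an exceptional pair share a side $T$, since otherwise neither affects the status of the other. Let $T'$ be the other side of $e$, and $T''$ the other side of $f$. Each of $T',T''$ is small or anchored, because each edge is active at least once.

If $T$ were anchored, neither edge would affect the status of the other. Suppose $T$ were neither small nor anchored. Then $e$ would have to be active in $F+f$, forcing $T''$ to be anchored and $T'$ to be small. By symmetry $T'$ would also be anchored, which is impossible. So $T$ is small, and both edges are active in $F$. One of them becomes inactive when the other is added, which leaves two cases:

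- (i) $T\cup T'$ or $T\cup T''$ misses $A$ and has volume larger than $R$;
- (ii) $T'$ and $T''$ are both anchored.

Given $F$, the pairs with weights at most $W$ and a common side of volume at most $R$ satisfy $\sum w_ew_f\le2W^2Rm$. For each of them, (i) has probability at most $2e^{-R/L}$. So case (i) contributes at most $C\varepsilon m$.

For case (ii), apply (3.2) twice. The mean of $\sum w_ew_f$ is at most the expected number of pairs $e,f\in F$, of weights at most $W$, whose removal cuts a tree into a small middle part and two anchored outer parts. In such a pair both sides of $e$ meet $B$, an event of probability at most $\mathfrak s_e/s$.

Fix a vertex of $B$ on each side of $e$. Then $f$ is among the first $R$ edges of the path from $e$ to one of these two vertices. Lemma 3.2 with threshold $\sqrt s$ bounds the expected number of pairs by
$$2R\big(m/\sqrt s+CWm/\sqrt{\log s}\big).$$
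So case (ii) also contributes at most $C\varepsilon m$.

We can therefore fix $A'$ and $B$ so that
$$\mathbb E(N-\mu-\delta z)^2\le C\sqrt\varepsilon\,m,\qquad\|z\|^2\le m.\tag{3.9}$$

**A local dynamics.** Give each edge with $w_e\le W$ an independent Poisson clock of rate $1+w_e$. When it rings, check whether the endpoints of $e$ lie in different trees of $F-e$, at least one of volume at most $R$. If they do, resample $e$, making it present with probability $w_e/(1+w_e)$.

This chain is reversible for the law of $F$. Let $(F_t)$ be its stationary version and $Q_t$ its semigroup. Its Dirichlet form is
$$\mathcal E(g)=\mathbb E\sum_{e\in\partial F:\ w_e\le W,\ \mathfrak s_e\le R}w_e(D_eg)^2,$$
and the spectral theorem gives $\mathcal E(Q_tg)\le\|g\|_2^2/t$. Every active edge occurs in this sum, so
$$|\mathbb E[g\,Q_t\delta z]|=|\langle DQ_tg,z\rangle|\le\|z\|\,\|g\|_2/\sqrt t .$$
Take $t=1/\varepsilon$. With (3.9), this yields $\|Q_tN-\mu\|_2\le C\varepsilon^{1/4}\sqrt m$.

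It remains to bound the third central moment of $N(F_t)$ given $F_0$. Call two edges adjacent if they share an endpoint of degree at most $R$. Write $e\sim f$ if they are at most $R$ such steps apart. Each edge is related to at most $\Gamma=(2R)^{R+1}$ edges, itself included. The check at $e$ involves only edges $f\sim e$, since the exploration of each side can stop once its volume exceeds $R$. Distances below refer to $\sim$.

Fix $F_0$, and compare the state of $e$ at time $t$ with the state obtained by running only the clocks within distance $k$ of $e$. They can differ only if there is a chain of $k$ rings at increasing times, along consecutively related edges, ending at $e$. This has probability at most $\pi_k=(\Gamma(1+W)t)^k/k!$.

If three edges have diameter larger than $4k$, one of them is at distance larger than $2k$ from the other two. Its truncated state is then independent of theirs, so the joint centered third moment of the true states is at most $C\pi_k$ in absolute value. At most $m\Gamma^{8k+8}$ triples have diameter at most $4k+4$. The conditional third central moment of $N(F_t)$ is therefore bounded in absolute value by
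$$Cm\sum_{k\ge0}\Gamma^{8k+8}\pi_k=C'm,$$
where $C'$ is finite and fixed along the sequence.

Now (3.1), with $\mathcal G$ generated by $F_0$, gives $|\kappa|\le C\varepsilon^{1/4}m^{3/2}+C'm$. Let $m\to\infty$, and then $\varepsilon\to0$. ∎

### Step II. An edge of small influence

Proposition 3.3 is not sufficient when $\sigma^2$ is much smaller than $m$. By (3.4), some edge has $c_e^2\le\sigma^2/m$. We need a bound that is summable in $m$, and we begin with a lower bound on the variance.

**Lemma 3.4.** *If $W\ge1$ and $\mathbb E\#\{e\in F:w_e\le W\}=ym$, then $y\le CW(\sigma^2/m)^{1/5}$.*

*Proof.* Assume $y>0$ and put $\ell=8/y$. Call an edge soft if $w_e\le W$. Removing the soft edges from $F$ splits it into *blocks*. The degree of a block is the number of soft edges of $F$ incident to it. Let $b_i$ be the expected number of blocks of degree $i$ and volume at most $\ell$.

A forest with $k$ edges has at least $k/2$ vertices of degree one or two. At most $2m/\ell$ blocks have volume larger than $\ell$. Hence $b_1+b_2\ge ym/4$. Removing one of the two soft edges at a block of degree two, and using (3.2), gives $2b_2\le W\ell b_1$. Thus $b_1\ge ym/(8W\ell)$.

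Let $z_e=\mathbf 1\{w_e\le W,\ \mathfrak s_e\le\ell\}$. Then $\langle1,z\rangle\ge b_1/2$, $\|z\|^2\le m$ and $\mathcal B(z)\le W\ell m$. A summand of $\mathcal S(z)$ vanishes unless its two edges are soft and share a side of volume at most $\ell$. So $\mathcal S(z)\le2W^2\ell m$. Lemma 3.1 and (3.5) give $\sigma^2\ge cy^5m/W^4$. ∎

**Proposition 3.5.** *With $\alpha=1/90$, every weighted graph satisfies*
$$\min_ec_e^2\le C(\sigma^2/m)^{1+\alpha}.$$

*Proof.* Write $\min_ec_e^2=\rho\,\sigma^2/m$, and assume $\rho>0$. By (3.4), $\sum_e1/p_e\le m/\rho$. Hence $\rho\le1$. Since $p_e\le w_e$, at most $m/(\rho W)$ edges have weight below $1/W$.

**Sizes of bundles.** For $j\ge0$, let $\mathcal C_j$ be the set of bundles with $2^{j-1}<|P|\le2^j$. Put
$$x_j=\frac1m\,\mathbb E\sum_{P\in\mathcal C_j}|P|,\qquad x=\sum_jx_j=\frac{\mathbb E|\partial F|}m\le1.$$
Edges with weights outside $[1/W,W]$ contribute at most $2/(\rho W)$ to $x$. For the other edges, (3.2) converts a count in $\partial F$ into a count in $F$ at the cost of a factor $W$. Lemmas 3.4 and 3.2 then give, for $k\ge1$,
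$$x\le\frac2{\rho W}+CW^2\Big(\frac{\sigma^2}m\Big)^{1/5},\qquad \sum_{j>k}x_j\le\frac2{\rho W}+\frac{CW^2}{\sqrt k}.$$
Take $W=(m/\sigma^2)^{1/15}$ in the first inequality. Take $W=k^{1/6}$ in the second and sum by parts. We obtain
$$x\le\frac C\rho\Big(\frac{\sigma^2}m\Big)^{1/15},\qquad\sum_jx_j\log^4(j+2)\le\frac C\rho.\tag{3.10}$$

**Conditioning on the trees.** Let $a_e=\operatorname{sign}c_e$ and $X=\sum_{e\in F}a_e$. Let $g$ be the conditional expectation of $X$ given the partition of $V$ into trees. For $U\subset V$, let $\tau_\theta(U)$ be the total weight of the spanning trees of the induced graph $G[U]$, for the weights $w_e\exp(\theta a_e)$. A partition has probability proportional to $\prod_U\tau_0(U)$. Given the partition, $F$ consists of independent weighted spanning trees of its parts.

For a bundle $P$ with sides $T,T'$, define
$$q_P(\theta)=\frac{\tau_\theta(T)\,\tau_\theta(T')}{\tau_\theta(T\cup T')},\qquad h_P=(\log q_P)'(0).$$
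Then $D_eg=-h_P$ for every $e\in P$. Since $N$ is a function of the partition, (3.3) gives
$$\sigma\sqrt{\rho m}\le\sum_e|c_e|=\operatorname{Cov}(g,N)=-\mathbb E\sum_Pv(P)h_P\le\sigma\Big(\mathbb E\sum_Ph_P^2\Big)^{1/2}.$$
Thus $\rho m\le\mathbb E\sum_Ph_P^2$.

**An exponential estimate.** We claim that, for $|\theta|\le1$,
$$\mathbb E\sum_P|P|\exp\big(\theta h_P-3\theta^2|P|\big)\le3m.\tag{3.11}$$

At parameter $\theta$, let $Y$ be the transfer current matrix of $G[T\cup T']$. Let $Y'$ be the direct sum of those of $G[T]$ and $G[T']$, extended by zero on $P$. Let $\mathbf 1_P$ be the coordinate projection on $P$. The circulations that vanish on $P$ have codimension $|P|-1$ among all circulations of $G[T\cup T']$. So $Y'+\mathbf 1_P-Y$ is an orthogonal projection of rank $|P|-1$, and $Y-Y'$ has trace norm at most $2|P|$.

With $a=\operatorname{diag}(a_e)$, the determinantal variance formula reads
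$$\partial_\theta^2\log\tau_\theta(T\cup T')=\operatorname{tr}(a^2Y)-\operatorname{tr}(aYaY).$$
The same formula holds for $\tau_\theta(T)\tau_\theta(T')$ with $Y'$. Hence $|(\log q_P)''|\le6|P|$. By Taylor's formula, the left side of (3.11) is at most $\mathbb E\sum_P|P|\,q_P(\theta)/q_P(0)$.

Merging the two sides of $P$ divides the probability of the partition by $q_P(0)$. The last expectation therefore equals
$$\mathbb E\sum_U\sum_{P\text{ splits }U}|P|\,q_P(\theta)=\mathbb E\sum_U\sum_{e\in G[U]}\mathcal R^U_\theta(e).$$
Here $U$ runs over the trees of $F$, and $P$ over the cuts of $G[U]$ into two connected parts. The quantity $\mathcal R^U_\theta(e)$ is the effective resistance across $e$ in $G[U]$, and the equality is Kirchhoff's formula. At $\theta=0$ the expression equals $\mathbb E|\partial F|\le m$. By Rayleigh's principle, $\mathcal R_\theta^U\le\exp(|\theta|)\mathcal R_0^U$. This proves (3.11).

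**Conclusion.** For $P\in\mathcal C_j$, put $y_P=2^{-j/2}|h_P|$, so that $h_P^2\le2|P|y_P^2$. Taking $\theta=\pm2^{-j/2}$ in (3.11) gives
$$\mathbb E\sum_{P\in\mathcal C_j}|P|\exp(y_P)\le Cm.$$
For $y,b\geq0$ we have $y^2\le b^2+C\exp(y-b/2)$. Apply this with $b=\lambda+4\log(j+2)$, where $\lambda\ge1$, and sum over $j$. By Cauchy–Schwarz and (3.10),
$$\rho\le C\lambda^2\sum_jx_j\log^2(j+2)+Ce^{-\lambda/2}\le C\lambda^2(x/\rho)^{1/2}+C\lambda^{-2}.$$
If $x<\rho$, the choice $\lambda=(\rho/x)^{1/8}$ gives $\rho^5\le Cx$. If $x\ge\rho$, this holds because $\rho\le1$. By (3.10), $\rho^6\le C(\sigma^2/m)^{1/15}$, as required. ∎

### Step III. Reduction to a graph with few edges

**Proposition 3.6.** *Let $\sigma\ge1$ and $K\ge1$. On an enlarged probability space there is a $\sigma$-field $\mathcal G$ with*
$$\operatorname{Var}\big(\mathbb E[N|\mathcal G]\big)\le CK^{-\alpha}\sigma^2,$$
*such that, given $\mathcal G$, the variable $N$ is a constant plus the size of the random forest of a weighted graph with at most $K\sigma^2$ edges (possibly none).*

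*Proof.* Choose an edge $e$ minimizing $c_e^2$, and let $b\in\{0,1\}$ be a most likely value of $\mathbf 1_{e\in F}$. Reveal the indicator $\xi$ of the event that $\mathbf 1_{e\in F}=b$ and an independent fair coin shows heads. Then $1/4\le\mathbb P[\xi=1]\le1/2$.

If $\xi=1$, delete $e$ (when $b=0$) or contract it (when $b=1$), and discard loops. If $\xi=0$, multiply $w_e$ by $2$ (when $b=0$) or by $1/2$ (when $b=1$). In every case, the undetermined part of $F$ is conditionally the random forest of the new weighted graph. Moreover,
$$\operatorname{Var}\big(\mathbb E[N|\xi]\big)=\frac{\operatorname{Cov}(\xi,N)^2}{\operatorname{Var}\xi}\le\frac43c_e^2 .$$

Repeat this operation. Let $\mathcal G_t$ be the information revealed in $t$ rounds, and $m_t$ the number of remaining edges. Stop at the first time $t_*$ with $m_{t_*}\le K\sigma^2$, which is almost surely finite, and set $\mathcal G=\mathcal G_{t_*}$.

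The conditional variance at time $t$ is at most $\Theta_t=\mathbb E[(N-\mu)^2|\mathcal G_t]$. By Doob's inequality and (a), $\mathbb E\sup_t\Theta_t^2\le C\sigma^4$. Each round decreases $m_t$ with conditional probability at least $1/4$, and $m_t$ leaves each value at most once. Hence, for every $k$,
$$\mathbb E\sum_{t<t_*}\mathbf 1_{\{m_t=k\}}\Theta_t^{1+\alpha}\le4\,\mathbb E\sum_{t<t_*}\mathbf 1_{\{m_t=k>m_{t+1}\}}\Theta_t^{1+\alpha}\le C\sigma^{2+2\alpha}.$$
Orthogonality of martingale increments and Proposition 3.5 now give
$$\operatorname{Var}\big(\mathbb E[N|\mathcal G]\big)\le C\,\mathbb E\sum_{t<t_*}\Big(\frac{\Theta_t}{m_t}\Big)^{1+\alpha}\le C\sigma^{2+2\alpha}\sum_{k>K\sigma^2}k^{-1-\alpha}\le CK^{-\alpha}\sigma^2.\qquad∎$$

### Step IV. From the third moment to the limit law

Fix $K$ and let $\sigma\to\infty$. For the $\sigma$-field of Proposition 3.6, Proposition 3.3 gives $\kappa_{\mathcal G}=o(\sigma^3)$ uniformly. By (3.1), $|\kappa|/\sigma^3\le CK^{-\alpha/2}+o(1)$. Since $K$ is arbitrary,
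$$\eta(s):=\sup\big\{|\kappa|/\sigma^3:\ \text{weighted graphs with }\sigma\ge s\big\}\longrightarrow0\qquad(s\to\infty).$$

Let $\Lambda(t)=\log\mathbb Ee^{tN}$ and $\sigma(t)=\Lambda''(t)^{1/2}$. The quantities $\Lambda''(t)$ and $\Lambda'''(t)$ are the variance and the third central moment for the weights $e^tw_e$. Therefore, as long as $\sigma(t)\ge\sigma/2$,
$$\Big|\frac{d}{dt}\frac1{\sigma(t)}\Big|=\frac{|\Lambda'''(t)|}{2\sigma(t)^3}\le\frac{\eta(\sigma/2)}2 .$$
Fix $T>0$. Once $T\eta(\sigma/2)<1$, continuity shows that $|\sigma/\sigma(t)-1|\le T\eta(\sigma/2)/2$ for all $|t|\le T/\sigma$. By Taylor's formula, for every real $\theta$,
$$\log\mathbb E\exp\Big(\theta\,\frac{N-\mu}\sigma\Big)\longrightarrow\frac{\theta^2}2\qquad\text{as }\sigma\to\infty .$$

This proves the central limit theorem along every sequence of weighted graphs with $\sigma\to\infty$. By (a) and (b), the local limit theorem holds along every such sequence, which is equivalent to the existence of $\omega$.

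Conversely, $(N-\mu)/\sigma$ is supported on a lattice of span $1/\sigma$. It can converge to a normal law only if $\sigma\to\infty$. The proof of Theorem 2.1 is complete. ∎
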